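# Korenblum's Maximum Principle in Real Variables: Rigidity in the Plane, Flexibility in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Korenblum's maximum principle says that domination of one holomorphic function by another outside a small disk forces domination in the Bergman norm. It has two real-variable forms, one for the Dirichlet energy of harmonic functions and one for the signed volume of harmonic maps. We decide both forms in every dimension $n\ge2$, for the Laplacian and for the class of uniformly elliptic equations in divergence form.

For $n\geq3$, we prove that every real continuous function on a compact set is a uniform limit of functions
$$|\nabla v|^2-|\nabla u|^2,\qquad\text{and also of Jacobians}\qquad \det DX,$$
where $u$, $v$ and the components of $X$ are harmonic polynomials. Both forms therefore fail at every radius, and Calderón's density theorem holds with a single product in place of a linear span.

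For $n=2$, we prove that the volume form holds for every uniformly elliptic equation $\operatorname{div}(\sigma\nabla u)=0$ with measurable coefficients, at a radius depending only on the ellipticity. The energy form fails for smooth coefficients arbitrarily close to the identity.

## 1 Introduction

Korenblum conjectured [14], and Hayman proved [12], that some radius $c\in(0,1)$ has the following property for all $f,g$ in the Bergman space of the unit disk $\mathbb D$:
$$|f|\le |g|\ \text{ on } c<|z|<1\quad\Longrightarrow\quad \int_{\mathbb D}|f|^2\le\int_{\mathbb D}|g|^2 .$$
The supremum $\mathcal K_K$ of these radii is Korenblum's constant. Saha et al. [17] obtained $\mathcal K_K\ge0.356565$ by tightening the estimates inside a fixed proof. The best bounds in the literature are now $0.52755\le\mathcal K_K<0.6779$, due to Wikström [19] and Wang [18].

Refining a proof measures the slack in its lemmas, but it does not show which hypotheses the theorem needs. These lower bounds all start from the fact that $f/g$ is a bounded holomorphic function on the annulus. The statement itself needs no complex structure, since $|g|^2-|f|^2$ is both a difference of energy densities and the Jacobian of a harmonic map. We ask whether Korenblum's principle is a theorem about elliptic equations.

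There are two difficulties. First, the quotient $f/g$ has no holomorphic counterpart in higher dimensions or for rough coefficients. Second, the radius must be independent of how rapidly the solutions oscillate, whereas the usual estimates of unique continuation deteriorate exponentially with the frequency.

Our approach is to study what high frequency does to the Jacobian. In the plane, a nonnegative Jacobian must grow wherever the solutions oscillate, and on a long annulus this growth exceeds the exponential loss. In higher dimensions, oscillation can be used to switch a product of gradients on and off across parallel hyperplanes, and repeating this produces any prescribed function.

### 1.1 Contributions

**Flexibility in dimension three and higher.** Differences of two harmonic energy densities are uniformly dense in the continuous functions on any compact set, and so are Jacobians of harmonic maps (Theorem 2). Neither form of the principle holds at any radius.

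**Rigidity in the plane.** The volume form holds for measurable, possibly nonsymmetric, uniformly elliptic coefficients (Theorem 4). Hayman's theorem is the case of the Laplacian.

**Ablations.** The planar theorem becomes false if the Jacobian is replaced by a difference of energies, if its sign condition is dropped, or if the ellipticity is unbounded.

| | $n=2$, Laplacian | $n=2$, ellipticity $\Lambda>1$ | $n\ge3$, already for the Laplacian |
|---|---|---|---|
| Energy principle | true [12] | **false** | **false** |
| Volume principle | true [12] | **true** | **false** |

*Table 1: Existence of an admissible radius. Bold entries are proved in this paper.*

## 2 A Real-Variable Framework

### 2.1 Motivating Example: A folded disk

Let $F'=f$ and $G'=g$. The harmonic functions $u=\operatorname{Re}F$, $v=\operatorname{Re}G$ and the harmonic map $X=G+\overline F$ satisfy
$$|g|^2-|f|^2=|\nabla v|^2-|\nabla u|^2=\det DX .$$
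For instance, $X(z)=z^2/2+c\bar z$ has Jacobian $|z|^2-c^2$. It folds the disk along $|z|=c$ and has signed area $\pi(\frac12-c^2)$. Korenblum's principle says that folds confined to a small disk never make the signed area of a harmonic map negative.

### 2.2 The Two Principles

Let $B_r$ be the ball of radius $r$ about the origin. A real measurable matrix field $\sigma$ on $B_1\subset\mathbb R^n$ is *$\Lambda$-elliptic* if, almost everywhere and for all $\xi$,
$$\sigma\xi\cdot\xi\ge\Lambda^{-1}|\xi|^2,\qquad \sigma^{-1}\xi\cdot\xi\ge\Lambda^{-1}|\xi|^2. \tag{1}$$
A function $u\in W^{1,2}_{\rm loc}$ is *$\sigma$-harmonic* if $\operatorname{div}(\sigma\nabla u)=0$ weakly. A map is $\sigma$-harmonic if its components are. We consider two statements at radius $c$, for solutions whose integrals below exist.

* **Energy principle.** If $u,v$ are $\sigma$-harmonic and $\sigma\nabla u\cdot\nabla u\le\sigma\nabla v\cdot\nabla v$ a.e. on $c<|x|<1$, then the same inequality holds for the integrals over $B_1$.
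* **Volume principle.** If $X:B_1\to\mathbb R^n$ is $\sigma$-harmonic and $\det DX\ge0$ a.e. on $c<|x|<1$, then $\int_{B_1}\det DX\ge0$.

Each case study below rests on one proposition. We derive the theorems from these propositions here and prove the propositions in the appendices.

## 3 Main Results

### 3.1 Case Study: Dimension Three and Higher

**Setup.** Write $x=(z,t)$, with $z=x_1+ix_2$ and $t\in\mathbb R^{n-2}$, and let $\bar\partial=\frac12(\partial_1+i\partial_2)$. The dot product is bilinear, also for complex vectors. Appendix A proves the following.

**Proposition 1 (One product suffices).** *Let $n\ge2$, let $K\subset\mathbb R^n$ be compact, and let $\varphi:K\to\mathbb C$ be continuous. For every $\varepsilon>0$ there are a holomorphic polynomial $E(z)$ and a complex-valued harmonic polynomial $h(x)$ with $|Eh-\varphi|<\varepsilon$ on $K$.*

**Results.** A third variable lets us realize $Eh$ as the first variation of an energy difference and of a Jacobian.

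**Theorem 2 (Flexibility).** *Let $n\ge3$, let $K\subset\mathbb R^n$ be compact, let $\varphi,\psi:K\to\mathbb R$ be continuous, and let $\varepsilon>0$.*

*(a) There are real harmonic polynomials $u,v$ such that, on $K$,*
$$\bigl||\nabla v|^2-|\nabla u|^2-\varphi\bigr|<\varepsilon\qquad\text{and}\qquad|\nabla u\cdot\nabla v-\psi|<\varepsilon .$$

*(b) There is a harmonic polynomial map $X:\mathbb R^n\to\mathbb R^n$ with $|\det DX-\varphi|<\varepsilon$ on $K$. If $K$ is a closed ball and $\varphi>0$, then $X$ can be chosen to embed $K$.*

*Proof.* Choose $E,h$ with $|Eh-(\varphi+2i\psi)|<\varepsilon$ on $K$, and let $G'=E$.

(a) There is a harmonic polynomial $Y$ with $4\bar\partial Y=h$. Indeed, take any polynomial solution $Y_0$. Then $\bar\partial\Delta Y_0=0$, so $\Delta Y_0$ is a polynomial in $z$ and $t$ alone. Since $n\ge3$, it equals $\Delta_tY_1$ for some polynomial $Y_1$ in $z$ and $t$. Take $Y=Y_0-Y_1$.

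Define $u,v$ by $W=v+iu=\tau^{-1}G+\tau Y$. Because $\nabla G\cdot\nabla G=0$,
$$|\nabla v|^2-|\nabla u|^2+2i\,\nabla u\cdot\nabla v=\nabla W\cdot\nabla W=Eh+\tau^2\,\nabla Y\cdot\nabla Y .$$
A sufficiently small $\tau>0$ gives the claim.

(b) There is a harmonic polynomial $p$ with $\partial_3p=h$: integrate in $x_3$, then subtract a polynomial in the other variables. Consider the harmonic map
$$X_\tau=\bigl(z+\tau p,\ -\tau^{-1}\operatorname{Re}G(z),\ x_4,\dots,x_n\bigr)$$
and the diffeomorphism $T_\tau(Z,y,y')=(Z,\,y+\tau^{-1}\operatorname{Re}G(Z),\,y')$, which has Jacobian one. As $\tau\to0$,
$$T_\tau\circ X_\tau\longrightarrow\bigl(z,\ \operatorname{Re}(Ep),\ x_4,\dots,x_n\bigr)$$
in $C^1$ on compact sets. Hence $\det DX_\tau\to\operatorname{Re}(Eh)$ uniformly on $K$.

If $K$ is a closed ball and $\varphi>0$, we may assume $\varepsilon<\min\varphi$. Then $\operatorname{Re}(Ep)$ has positive $x_3$-derivative, so the limit map embeds $K$. Embeddings of $K$ are open in $C^1$, so $X_\tau$ embeds $K$ for small $\tau$. ∎

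**Corollary 3.** *For the Laplacian in dimension $n\ge3$, the energy and volume principles fail at every radius $c\in(0,1)$.*

*Proof.* Apply Theorem 2 on $\overline{B_1}$ to a function $\varphi$ that equals $1$ outside $B_c$ and has negative integral. ∎

### 3.2 Case Study: Measurable Coefficients in the Plane

**Setup.** Let $\sigma$ be $\Lambda$-elliptic on $\mathbb D$, let $X=(u,v)$ be $\sigma$-harmonic, and write $J=\det DX$. We assume
$$J\ge0\quad\text{a.e. on } c<|z|<1. \tag{2}$$
The map need not be injective or locally injective on this annulus. We write $|\operatorname{conv}S|$ for the area of the convex hull of $S$.

**Results.** The Jacobian on the annulus controls the absolute Jacobian on the inner disk.

**Theorem 4 (Rigidity).** *For every $\Lambda\ge1$ there are $c_0,\gamma,C>0$, depending only on $\Lambda$, such that (2) with $c\le c_0$ implies*
$$|\operatorname{conv}X(B_c)|+\int_{B_c}|J|\ \le\ Cc^{\gamma}\int_{c<|z|<1}J. \tag{3}$$
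*Moreover $\int_{\mathbb D}J\in[0,\infty]$, and this integral vanishes exactly when $X(\mathbb D)$ lies on a line.*

The main step, proved in Appendix B, is an estimate whose constant does not depend on the frequency of $X$.

**Proposition 5 (Convex hull estimate).** *There are $r_1,c_1\in(0,1/2)$ and $C$, depending only on $\Lambda$, such that (2) with $c\le c_1$ implies*
$$|\operatorname{conv}X(B_{r_1})|\le C\int_{c<|z|<1}J .$$

*Proof of Theorem 4.* Take $c_0\le\min(c_1,r_1/4)$. Rotate the target so that a diameter of $\operatorname{conv}X(\overline{B_{r_1}})$ is horizontal. Then
$$\operatorname{osc}_{B_{r_1}}u\cdot\operatorname{osc}_{B_{r_1}}v\le2\,|\operatorname{conv}X(B_{r_1})| .$$
By $|J|\le|\nabla u||\nabla v|$ and Caccioppoli's inequality, the left side of (3) is at most $C\operatorname{osc}_{B_{2c}}u\cdot\operatorname{osc}_{B_{2c}}v$. The interior Hölder estimate bounds this by $Cc^\gamma\operatorname{osc}_{B_{r_1}}u\cdot\operatorname{osc}_{B_{r_1}}v$. Proposition 5 now gives (3).

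Decrease $c_0$ so that $Cc_0^\gamma\le\frac12$. Then $\int_{\mathbb D}J\ge\frac12\int_{c<|z|<1}J\geq0$. If $\int_{\mathbb D}J=0$, then (3) shows that a nontrivial combination of $u$ and $v$ is constant on $B_c$. By the factorization (7) below, it is constant on $\mathbb D$. The converse is immediate. ∎

### 3.3 Ablations

We change one ingredient of Theorem 4 at a time.

**Energy in place of volume.** Given $c$, choose a polynomial $\psi(x,y)$ such that $\psi_{xy}>0$ on $c\le|z|\le1$ and $\int_{\mathbb D}\psi_{xy}<0$. For small $\tau>0$, put
$$\sigma=\operatorname{diag}\Bigl(1,\ \frac{1-\tau\psi_{xx}}{1+\tau\psi_{yy}}\Bigr),\qquad V=y+\tau\psi_y .$$
Both $x$ and $V$ are $\sigma$-harmonic. For $v=x+V$ and $u=x-V$,
$$\sigma\nabla v\cdot\nabla v-\sigma\nabla u\cdot\nabla u=4\tau\psi_{xy}.$$
Thus the energy principle fails at radius $c$, although $\sigma\to I$ in $C^\infty(\overline{\mathbb D})$ as $\tau\to0$.

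**No sign condition.** Without (2), inequality (3) fails for the Laplacian even with $|J|$ on the right. Take $P,Q$ from Section A.1 and $w=(z/c)^m$. The function $e^{\operatorname{Re}Q(w)}P(w)$ has the form $\operatorname{Re}(f\bar g)$ with $f,g$ entire, so it is the Jacobian of a harmonic map. As $m\to\infty$, it converges boundedly and almost everywhere to the indicator of $B_c$.

**No ellipticity bound.** Precompose the map of Section 2.1 with $z\mapsto z|z|^{1/\Lambda-1}$. The result is $\sigma$-harmonic for a symmetric $\sigma$ with eigenvalues $\Lambda^{\pm1}$, and it folds at radius $c^\Lambda$. No radius above $2^{-\Lambda/2}$ is therefore admissible for all $\Lambda$-elliptic coefficients.

## 4 Discussion

### 4.1 Why is the plane special?

Proposition 1 holds in the plane too. What fails there is the next step: if $Y$ is harmonic in two variables, then $\bar\partial Y$ is antiholomorphic. In three variables it can be any harmonic polynomial.

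For rough planar coefficients, the Jacobian solves the adjoint of a uniformly elliptic equation, namely (9) below. A difference of energies has no comparable constraint, as the first ablation shows.

### 4.2 What are the limits of the method?

We do not improve the numerical bounds on $\mathcal K_K$, and we have not estimated the radius in Theorem 4. The polynomials in Theorem 2 come from a sequence of increasingly rapid oscillations, and we give no bound on their degrees.

### 4.3 How far do the results extend?

Theorem 4 assumes no regularity, so $\sigma$ may depend on the solution. For example, it applies to weak solutions of the planar system $\operatorname{div}(a(z,X,DX)DX)=0$ whenever the scalar coefficient is measurable and lies in $[\Lambda^{-1},\Lambda]$.

## 5 Related Work

**Korenblum's principle.** The principle holds in $A^p$ for $p\ge1$ [13], also with radial weights [8], and fails for $p<1$ [5]. Wikström [20] found the sharp radius in the Fock space. These results concern holomorphic functions of one variable. We know of no earlier version for measurable elliptic coefficients, and of no earlier counterexample for harmonic gradients.

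**Harmonic gradients and Jacobians.** Calderón's argument [7] shows that products $\nabla u\cdot\nabla v$ of harmonic gradients have dense linear span. Theorem 2 removes the need for linear combinations when $n\geq3$. Wood [22] showed that Lewy's theorem on planar harmonic homeomorphisms [15] fails in space. Wolff [21] built counterexamples for harmonic gradients in $\mathbb R^3$ by iterated corrections that exploit the failure of logarithmic subharmonicity, which also lies behind our switching profile. The weighted inverse of the Laplacian in Section A.3 is the type of factorization used by Bukhgeim [6].

**Planar $\sigma$-harmonic maps.** The adjoint equation for the Jacobian comes from Bauman, Marini and Nesi [4] and Alessandrini and Nesi [1]. Doubling for nonnegative adjoint solutions is due to Bauman [3], and we reprove the version we need. Local comparison of a holomorphic function with an exponential follows the Wiman–Valiron method [11]. Our new step is to show that the logarithm of the local Jacobian mass is a subsolution, up to an error sublinear in the frequency.

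## 6 Conclusion

The energy and volume forms of Korenblum's principle coincide for the planar Laplacian and separate under perturbation. The volume form persists for all uniformly elliptic planar equations $\operatorname{div}(\sigma\nabla u)=0$. In dimension three and higher, both forms fail for the Laplacian, because the quantities involved approximate every continuous function.

## A Approximation by a Single Product

Fix a closed disk $D=\{|z|\le R\}$ containing the projection of $K$. Let $\mathcal H$ be the space of complex functions continuous on $D$ and harmonic inside, with the supremum norm. Harmonic polynomials are dense in $\mathcal H$.

The Cauchy transform
$$\mathcal Cg(z)=\frac1\pi\int_D\frac{g(\zeta)}{z-\zeta}\,dA(\zeta)$$
is a right inverse of $\bar\partial$ and is compact from $L^\infty(D)$ to $C(D)$. Its kernel is integrable, so it maps weak-$*$ null sequences to uniformly null sequences. The conjugate transform $\overline{\mathcal C}$ is a right inverse of $\partial$.

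### A.1 A switching profile

Define
$$I(\omega)=\int_0^\omega e^{-s^2}ds,\qquad P(w)=\frac{\operatorname{Im}I(w+i)}{\operatorname{Im}I(i)},\qquad Q(w)=w^2+2iw,\qquad k=e^{Q}P .$$
For $\omega=x+iy$,
$$e^{\operatorname{Re}\omega^2}\operatorname{Im}I(\omega)=\int_0^ye^{s^2-y^2}\cos(2xs)\,ds .$$
This integral has modulus at most $1/|y|$, because $s^2-y^2\le|y|(|s|-|y|)$. By the second mean value theorem, its modulus is also at most $1/|x|$. Hence $k$ is bounded and, for a constant $\kappa$,
$$k(0)=1,\qquad \lim_{w\to\infty}k(w)=0,\qquad \bar\partial k=\kappa\,e^{Q-\overline Q}. \tag{4}$$

For $s\in\mathbb R$ and $M>0$, put $w_M=e^{M(z-s)}$, $S_M=Q(w_M)$ and $k_M=k(w_M)$. Let $\mathbf 1_-$ be the indicator of $\{\operatorname{Re}z<s\}$. By (4), $k_M\to\mathbf 1_-$ boundedly as $M\to\infty$, and uniformly away from the line $\operatorname{Re}z=s$.

**Lemma 6 (Switching).** *For every $h\in\mathcal H$ there are $h_M\in\mathcal H$ with $\|e^{S_M}h_M-k_Mh\|\to0$.*

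*Proof.* Since $k$ is bounded, we may assume that $h$ is a harmonic polynomial.

The unimodular functions $\theta_M=e^{S_M-\overline{S_M}}$ converge weak-$*$ to $\mathbf 1_-$. To the left of the line they converge pointwise to $1$. To the right, $S_M'=2Mw_M(w_M+i)\to\infty$ locally uniformly, so $1/S_M'$ and its derivative tend to zero. For a test function $\eta$ supported there,
$$\int\theta_M\eta=-\int\theta_M\,\partial(\eta/S_M')\longrightarrow0 .$$

Let $g$ be the polynomial in $\bar z$ obtained from $h$ by substituting $z=2s-\bar z$. It agrees with $h$ on the line. Therefore
$$\Gamma_M=k_Mg+\mathbf 1_-(h-g)$$
is Lipschitz, and $\Gamma_M-k_Mh=(\mathbf 1_--k_M)(h-g)\to0$ uniformly. By (4),
$$\bar\partial\Gamma_M=\theta_M\bigl(\kappa\,\overline{w_M'}\,g+\bar\partial h\bigr)+r_M,\qquad r_M=(k_M-\mathbf 1_-)\bar\partial g+(\mathbf 1_--\theta_M)\bar\partial h .$$
Here $r_M\to0$ weak-$*$, so $\mathcal Cr_M\to0$ uniformly. Set $h_M=e^{-S_M}(\Gamma_M-\mathcal Cr_M)$. Then
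$$\bar\partial h_M=e^{-\overline{S_M}}\bigl(\kappa\,\overline{w_M'}\,g+\bar\partial h\bigr)$$
is antiholomorphic, and hence $h_M\in\mathcal H$. ∎

### A.2 Sweeping across the disk

**Lemma 7.** *For every compact set $\mathcal F\subset C(D)$ and every $\varepsilon>0$, there is one entire function $S$ such that every $\varphi\in\mathcal F$ has distance less than $\varepsilon$ from $e^S\mathcal H$.*

*Proof.* It suffices to treat a finite family of polynomials $\varphi(z,\bar z)$. The holomorphic polynomial $\varphi^s(z)=\varphi(z,2s-z)$ satisfies
$$|\varphi-\varphi^s|\le A\,|\operatorname{Re}z-s|\qquad(z\in D,\ |s|\le R),$$
with one constant $A$ for the family. Let $B=\sup|k|\ge1$. For a large integer $m$, put $\delta=2R/m$ and $s_j=-R+j\delta$.

We claim that for each $0\le j\le m$ and each $\eta>0$ there is an entire $S$ such that every $\varphi$ in the family has some $G\in e^S\mathcal H$ with
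$$\begin{aligned}|G-\varphi|&\le3AB\delta+\eta&&\text{where }\operatorname{Re}z\le s_j+\delta/2,\\ |G-\varphi^{s_j}|&\le\eta&&\text{where }\operatorname{Re}z\ge s_j+\delta/2 .\end{aligned}\tag{5}$$
For $j=0$, take $S=0$ and $G=\varphi^{s_0}$.

Suppose (5) holds and put $s=s_{j+1}$. Note that $e^{S}\mathcal H$ contains all holomorphic polynomials, for any entire $S$. Applying Lemma 6 to $e^{-S}(G-\varphi^s)$ gives
$$G_M=\varphi^s+k_M(G-\varphi^s)+o(1)\ \in\ e^{S+S_M}\mathcal H,$$
uniformly as $M\to\infty$. Thus $G_M=G+o(1)$ where $\operatorname{Re}z\le s-\delta/2$, and $G_M=\varphi^s+o(1)$ where $\operatorname{Re}z\ge s+\delta/2$. On the strip in between, $|G-\varphi^s|\le2A\delta+\eta$, so
$$|G_M-\varphi|\le A\delta/2+B(2A\delta+\eta)+o(1).$$
One large $M$ gives (5) at step $j+1$ for the whole family, with $2B\eta$ in place of $\eta$. Since $\eta$ was arbitrary, the claim follows. Its case $j=m$ proves the lemma. ∎

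### A.3 The remaining variables

For $S$ entire and $F\in C(D)$, the function
$$U=\tfrac14e^{-S}\,\mathcal C\Bigl(e^{S-\overline S}\,\overline{\mathcal C}\bigl(e^{\overline S}F\bigr)\Bigr) \tag{6}$$
solves $\Delta U=F$. Since $|e^{S-\overline S}|=1$, the bound $\|e^SF\|\le A$ places $e^SU$ in a compact set $\mathcal B_A\subset C(D)$ that *does not depend on $S$*.

*Proof of Proposition 1.* We may assume that $\varphi=\sum_{|\alpha|\le d}\varphi_\alpha(z,\bar z)\,t^\alpha/\alpha!$ is a polynomial. We seek $h=\sum_{|\alpha|\le d}h_\alpha t^\alpha/\alpha!$. With $h_\alpha=0$ for $|\alpha|>d$, this function is harmonic precisely when
$$\Delta h_\alpha=F_\alpha:=-\sum_{i=1}^{n-2}h_{\alpha+2e_i}\qquad\text{for all }\alpha .$$
Put $A=n(1+\max_\alpha\|\varphi_\alpha\|)$. Choose $S$ by Lemma 7 for the compact set $\bigcup_\alpha(\varphi_\alpha-\mathcal B_A)$, with tolerance $\eta<1$.

We construct polynomials $h_\alpha$ with $\|e^Sh_\alpha-\varphi_\alpha\|<\eta$, in decreasing order of $|\alpha|$. At each step $F_\alpha$ is a known polynomial and $\|e^SF_\alpha\|\le A$. Let $U$ be its solution (6). By the choice of $S$, some $H\in\mathcal H$ satisfies $\|e^S(U+H)-\varphi_\alpha\|<\eta$. Now $U+H$ differs from a polynomial solution of $\Delta h_\alpha=F_\alpha$ by an element of $\mathcal H$. Approximating that element by a harmonic polynomial gives $h_\alpha$.

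For small $\eta$ we obtain $|e^Sh-\varphi|<\varepsilon$ on $K$. Take for $E$ a Taylor polynomial of $e^S$ of sufficiently high degree. ∎

## B The Convex Hull Estimate

Throughout, $C$ denotes constants depending only on $\Lambda$. Constants $C_L$ may also depend on a parameter $L\ge8$, which is fixed in terms of $\Lambda$ in Section B.4. Infima of measurable functions are essential infima.

We use the maximum principle and the following standard facts for $\operatorname{div}(a\nabla\,\cdot)$, where $a$ is a real, uniformly elliptic matrix field in the plane. For the first two, see [9, Chapter 8] and [10, Chapter 4].

* **Local boundedness.** A subsolution on a disk $2B$ is bounded above on $B$ by a constant times the mean of its positive part over $2B$.
* **Weak Harnack inequality.** For a nonnegative supersolution on $4B$, the quadratic mean over $B$ is at most a constant times the infimum over $B$.
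* **Meyers' estimate** [16]. On a smooth bounded domain there is $p\in(1,2)$ such that the solution $w\in W_0^{1,2}$ of $\operatorname{div}(a\nabla w)=\operatorname{div}\mathbf e$, with $\mathbf e\in L^2$, has $W^{1,p}$ norm at most a constant times $\|\mathbf e\|_{L^p}$. The exponent and the constant depend only on the domain and the ellipticity.

### B.1 Flat coordinates

We may assume that $u$ is nonconstant. Define $u^*,v^*$ by $\nabla u^*=\mathcal R\sigma\nabla u$ and $\nabla v^*=\mathcal R\sigma\nabla v$, where $\mathcal R$ is rotation by $\pi/2$. By (1), $u+iu^*$ is quasiregular. Stoilow's factorization and Mori's theorem [2] give
$$u+iu^*=F\circ\Psi, \tag{7}$$
where $F$ is holomorphic and $\Psi:\mathbb D\to B_{e^{L+1}}$ is a quasiconformal homeomorphism with $|\Psi(z)|\le16e^{L+1}|z|^{1/C}$.

We transport all functions by $\Psi$, keeping their names, and let $\mu$ be the signed measure $du\wedge dv$. Quasiconformal changes of variable preserve $W^{1,2}_{\rm loc}$, null sets and the chain rule, so $\mu$ is the image of $J\,dA$. Put
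$$A_t=\{e^{-t}<|z|<e^t\},\qquad \mathcal A=|\operatorname{conv}X(B_{1/e})| .$$
For $c_1,r_1$ small in terms of $\Lambda$ and $L$, we have $\mu\ge0$ on $A_L$ and $\Psi(B_{r_1})\subset B_{1/e}$. It therefore suffices to prove $\mathcal A\le C\mu(A_L)$ for a suitable $L=L(\Lambda)$.

Set $\alpha=\sigma_{12}-\sigma_{21}$ and $\beta=\det\sigma$. A direct calculation gives
$$du\wedge dv^*+du^*\wedge dv=\alpha\,du\wedge dv,\qquad du^*\wedge dv^*=\beta\,du\wedge dv .$$
A *flat disk* is a domain in $A_L$ that $F$ maps conformally onto a Euclidean disk. We identify the two and use $\omega=x+iy=F$ as a coordinate. Then $d\mu=v_y\,dx\,dy$ and
$$v^*_y=v_x+\alpha v_y,\qquad v^*_x=-\beta v_y. \tag{8}$$
Integration by parts gives, for every test function $\phi$ on a flat disk,
$$\int\mathcal L\phi\,d\mu=0,\qquad \mathcal L\phi=\phi_{xx}+\alpha\phi_{xy}+\beta\phi_{yy}. \tag{9}$$
The number $\beta-\alpha^2/4$ is the determinant of the symmetric part of $\sigma$. So the eigenvalues of the coefficient matrix of $\mathcal L$ lie in $[\lambda,1/\lambda]$ for some $\lambda=\lambda(\Lambda)>0$.

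**Lemma 8 (Flat disks).** *Let $B$ be a flat disk of radius $R$.*

*(a) For $0<\theta\le\frac12$ and $0<r\le R/2$, the set $Y_r$ of points of $B$ within distance $r$ of its boundary satisfies*
$$\mu(B)+\frac Rr\,\mu(Y_r)\le C(\Lambda,\theta)\,\mu(\theta B).$$

*(b) There is an affine function $\ell$ of one variable with $|v-\ell(u)|\le C\mu(B)/R$ on $\frac12B$.*

*Proof.* By scaling, let $B$ be the unit disk.

(a) Let $g:\mathbb R\to[0,1]$ be smooth, nondecreasing and zero near $(-\infty,0]$. Put $\phi=\Theta(s)$, where $s=1-|\omega|^2$, $\Theta(s)=\int_0^se^{k\tau}g(\tau)\,d\tau$ and $k=2/(\lambda\theta)^2$. Then
$$\mathcal L\phi\ge4e^{ks}\bigl(\lambda|\omega|^2(g'(s)+kg(s))-g(s)/\lambda\bigr).$$
This is at least $4\lambda\theta^2(g+g')(s)$ outside $\theta B$, and at least $-4e^k/\lambda$ inside. By (9),
$$\int_{B\setminus\theta B}(g+g')(s)\,d\mu\le C(\Lambda,\theta)\,\mu(\theta B).$$
Let $g$ tend to $\min(s_+/(2r),1)$ and apply Fatou's lemma.

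(b) Work on the square $(-0.7,0.7)^2$. Fix $\eta\in C_c^\infty(-0.7,0.7)$ with integral one, and put $v_1(x)=\int v\,\eta(y)\,dy$ and $v_2(x)=-\int v^*\eta'(y)\,dy$. By (8),
$$v_1'-v_2=-\int\alpha v_y\,\eta\,dy,\qquad v_2'=\int\beta v_y\,\eta'\,dy .$$
Both functions have $L^1$ norm at most $C\mu(B)$, so $v_1$ is within $C\mu(B)$ of an affine function $\ell$. Also $\|v-v_1\|_{L^1}\le C\mu(B)$. By (8), $w=v-\ell(x)$ solves the uniformly elliptic equation $(w_x+\alpha w_y)_x+(\beta w_y)_y=0$. Local boundedness finishes the proof. ∎

Only finitely many zeros of $F'$ lie in $A_L$, and their complement in $A_L$ is connected. If $\mu(A_L)=0$, part (b) shows that $v$ is an affine function of $u$ on $A_L$. The maximum principle then gives $\mathcal A=0$. Otherwise, part (a) shows that every nonempty open subset of $A_L$ has positive measure. After multiplying $v$ by a positive constant, it remains to bound $\mathcal A$ under the assumptions
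$$\mu(A_L)=1,\qquad \mathcal A\ge1 .$$

### B.2 Frequency and local mass

Define
$$h=\log|F'|,\qquad \Phi=F''/F',\qquad \mathcal N(t)=1+\int_{A_t}|\Phi|\,dA .$$
The function $h$ is subharmonic, its gradient is $\overline\Phi$ in complex notation, and $\mathcal N(L)<\infty$.

Fix $L/2\le t<t'\le L$. Put $\delta=(t'-t)/8$ and $N=C_L\delta^{-3}\mathcal N(t')$, with $C_L$ sufficiently large. Let $z_j$ be the zeros of $F'$ in $A_{t+7\delta}$, listed with multiplicity. Since $\bar\partial\Phi$ is $\pi$ times the counting measure of the zeros, testing against a cutoff shows that there are at most $N$ of them.

Take a cutoff $\chi$ supported in $A_{t+7\delta}$ and equal to one on $A_{t+6\delta}$, with $|\nabla\chi|\le C_L/\delta$. Then
$$\chi(z)\Phi(z)=\sum_j\frac{\chi(z_j)}{z-z_j}+\frac1\pi\int\frac{\Phi(\zeta)\bar\partial\chi(\zeta)}{z-\zeta}\,dA(\zeta).$$
Differentiation gives
$$|\Phi'|\le\Xi^2\ \text{ on }A_{t+5\delta},\qquad \Xi(z):=\Bigl(N+\sum_j|z-z_j|^{-2}\Bigr)^{1/2}. \tag{10}$$
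For $1<p<2$ we have $\Xi^p\le N^{p/2}+\sum_j|z-z_j|^{-p}$. Thus $\Xi$ is sublinear in the frequency:
$$\|\Xi\|_{L^p(A_L)}\le C_{L,p}\,N^{1/p}. \tag{11}$$

Set $\nu=(|\Phi|^2+\Xi^2)^{1/2}$ and $\rho=1/(100\nu)$. Direct differentiation gives $|\nabla\Xi|\le\Xi^2$ and $|\nabla\rho|\le1/50$. Let $z\in A_{t+4\delta}$ be distinct from the $z_j$. By the choice of $N$, the disk $B(z,1/(4\Xi(z)))$ lies in $A_{t+5\delta}$. On this disk,
$$|\Xi-\Xi(z)|\le\tfrac13\Xi(z),\qquad|\Phi-\Phi(z)|\le\tfrac49\Xi(z),\qquad|\nu-\nu(z)|\le\tfrac59\nu(z). \tag{12}$$
In particular, $|F'/F'(z)-1|<1/5$ on $B(z,10\rho(z))$. There is therefore a flat disk $U_z$ centered at $z$, of radius $R(z)=8\rho(z)|F'(z)|$, with
$$\tfrac1{10}U_z\subset B(z,\rho(z)),\qquad B(z,3\rho(z))\subset\tfrac12U_z .$$

Choose a smooth $\psi$ with $\mathbf 1_{B_1}\le\psi\le\mathbf 1_{B_2}$, and define the logarithmic local mass
$$m_0(z)=\log\int\psi\Bigl(\frac{\zeta-z}{\rho(z)}\Bigr)\,d\mu(\zeta).$$
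Lemma 8(a) and differentiation under the integral give
$$m_0\le0,\qquad \mu(U_z)\le Ce^{m_0(z)},\qquad|\nabla m_0|\le C\nu. \tag{13}$$

**Lemma 9 (Exponential loss).** *Let $\Gamma\subset A_1$ be a circle about the origin avoiding the $z_j$, and let $n=\int_\Gamma\nu\,ds$. Then $\log\mathcal A\le m_0(z)+Cn$ for every $z\in\Gamma$.*

*Proof.* We have $n\ge1$, and both $m_0$ and $\log R$ vary by at most $Cn$ along $\Gamma$. Starting at $\zeta_0=z$, go around $\Gamma$ in steps of arclength $\rho(\zeta_i)$. By (12), this takes at most $Cn$ steps. Lemma 8(b) gives affine functions $\ell_i$ with
$$|v-\ell_i(u)|\le\eta:=e^{Cn}e^{m_0(z)}/R(z)\qquad\text{on }B(\zeta_i,3\rho(\zeta_i)).$$
On the overlap of consecutive disks, $u$ ranges over an interval of length at least $e^{-Cn}R(z)$. On their union, its values lie in an interval $I$ of length $e^{Cn}R(z)$. Hence $|\ell_i-\ell_{i+1}|\le e^{Cn}\eta$ on $I$, and summing gives $|v-\ell_0(u)|\le e^{Cn}\eta$ on $\Gamma$.

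So $X(\Gamma)$ lies in a parallelogram of area $e^{Cn}e^{m_0(z)}$. By the maximum principle, $X(B_{1/e})$ lies in the same parallelogram. ∎

### B.3 The mass grows along the gradient of $h$

**Lemma 10.** *There are a function $m\le0$, belonging to $W^{1,p}(A_{t+3\delta})$ for every $p<2$, and a measurable matrix field $a$, with ellipticity depending only on $\Lambda$, such that almost everywhere*
$$|m-m_0|\le C,\qquad |\nabla h-a\nabla m|\le C\,\Xi .$$

*Proof.* For a constant $T\ge1$ chosen below, put
$$V=\frac{T\,\overline\Phi}{|\Phi|^2+4T^2\Xi^2},\qquad m(z)=\int_0^1m_0\bigl(z+\tau V(z)\bigr)\,d\tau .$$
Then $|V|\le\min(1/(4\Xi),T/\nu)$, and (10) gives $\|DV\|\le C_T\Xi^2/\nu^2$. Here $C_T$ depends on $\Lambda$ and $T$. The points $z+\tau V(z)$ lie in $A_{t+4\delta}$, by the choice of $N$.

By (12) and (13), $|m-m_0|\le C_T$ and $|\nabla m|\le C_T\nu$. Since $\nu$ is $O(1/|z-z_j|)$ near each $z_j$, we get $m\in W^{1,p}$ for $p<2$. The chain rule gives
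$$V\cdot\nabla m=m_0(z+V)-m_0(z)+O\bigl(C_T\Xi^2/\nu^2\bigr). \tag{14}$$

Call $z$ *good* if $|\Phi(z)|\ge M\,\Xi(z)$, where $M$ will be large in terms of $T$. At a good point, consider
$$G(\zeta)=1+\frac{\Phi(z)}{F'(z)}\Bigl(F\bigl(z+\zeta/\Phi(z)\bigr)-F(z)\Bigr).$$
We have $G(0)=G'(0)=1$, and (12) gives $|G''/G'-1|\le1/M$ for $|\zeta|<M/4$. As $M\to\infty$, uniformly over good points and locally uniformly in $\zeta$,
$$G(\zeta)\to e^\zeta,\qquad \Phi(z)V(z)\to T,\qquad |\Phi(z)|\,\rho\bigl(z+\zeta/\Phi(z)\bigr)\to\tfrac1{100}.$$
For large $M$, Rouché's theorem gives a branch of $G^{-1}$, close to the principal logarithm, on $B(e^T,e^T-\frac12)$. This defines a flat disk.

In this flat disk, $B(z,2\rho(z))$ corresponds to a subset of $B(1,\frac14)$, which lies within distance one of the boundary. The set $B(z+V,\rho(z+V))$ contains the concentric flat disk of relative radius $1/200$. Lemma 8(a) therefore gives
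$$e^{m_0(z)}\le Ce^{-T}e^{m_0(z+V)},$$
with $C$ independent of $T$.

Fix $T$ so that $Ce^{-T}\le e^{-2}$. Then fix $M$ so large that the preceding argument applies and the error in (14) is at most one. At good points we obtain $V\cdot\nabla m\ge1$, and hence
$$\nabla h\cdot\nabla m\ge|\nabla h|^2/T,\qquad|\nabla m|\le C|\nabla h| .$$
At these points let $a$ be multiplication by the complex number $\nabla h/\nabla m$. Its modulus is at most $T$ and its real part is at least $1/(C^2T)$, so it is uniformly elliptic. At all other points $\nu\le C\Xi$, and we take $a=I$. ∎

### B.4 A long annulus forces bounded frequency

**Step 1: an exact supersolution.** Fix the exponent $p\in(1,2)$ of Meyers' estimate for the ellipticity of $a$ and the annuli $A_\tau$, $L/2\le\tau\le L$. These annuli are uniformly diffeomorphic, so $p$ and the constant depend only on $\Lambda$ and $L$.

Let $\tilde m,\tilde h$ be mollifications of $m,h$ on $A_{t+2\delta}$, each within distance one of the original in $W^{1,1}$. They satisfy $\tilde m\le0$ and $\Delta\tilde h\ge0$. By Lemma 10 and (11), we can also arrange that
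$$\mathbf e=\nabla\tilde h-a\nabla\tilde m\qquad\text{satisfies}\qquad\|\mathbf e\|_{L^p}\le C_LN^{1/p}.$$
Solve $\operatorname{div}(a\nabla w)=\operatorname{div}\mathbf e$ in $W_0^{1,2}(A_{t+2\delta})$. Meyers' estimate gives $\|w\|_{W^{1,p}}\le C_LN^{1/p}$.

Now $\operatorname{div}(a\nabla(\tilde m+w))=\Delta\tilde h\ge0$ and $(\tilde m+w)_+\le|w|$. Local boundedness gives $\tilde m+w\le\mathcal E$ on $A_{t+\delta}$, where
$$\mathcal E=C_L\delta^{-2}N^{1/p}\le C_L\,\delta^{-5}\,\mathcal N(t')^{1/p}. \tag{15}$$
We take the constant large enough that $\mathcal E$ also bounds $1$, $\|\Xi\|_{L^1(A_L)}$, $\|\mathbf e\|_{L^1}$ and $\|w\|_{W^{1,1}}$. Then
$$S=2\mathcal E-\tilde m-w\ \ge\ 1$$
is a supersolution on $A_{t+\delta}$. Since $\nabla\tilde h=\mathbf e-a\nabla S-a\nabla w$,
$$\mathcal N(\tau)\le C\|\nabla S\|_{L^1(A_\tau)}+C\mathcal E\qquad(1\le\tau\le t). \tag{16}$$

**Step 2: the infimum of $S$.** We have $\int_{A_1}\nu\le\mathcal N(1)+\mathcal E$. The circles with $\int_\Gamma\nu\,ds\le\mathcal N(1)+\mathcal E$ therefore have radii filling a subset of $(1/e,e)$ of measure at least one. On these circles, Lemma 9 and $\mathcal A\ge1$ give $-m\le C(\mathcal N(1)+\mathcal E)$. Averaging $S$ over their union gives the first inequality below. Lemma 9 and $m_0\le0$ give the second:
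$$\inf_{A_1}S\le C\bigl(\mathcal N(1)+\mathcal E\bigr),\qquad \log\mathcal A\le C\bigl(\mathcal N(1)+\mathcal E\bigr). \tag{17}$$

**Step 3: the gradient of $S$.** Testing the supersolution inequality with $\eta^2/S$ gives
$$\int\eta^2|\nabla\log S|^2\le C\int|\nabla\eta|^2 . \tag{18}$$
For a logarithmic cutoff between $A_1$ and $A_{L/2}$, the right side is at most $C/L$. The weak Harnack inequality on $A_2$ gives $\|S\|_{L^2(A_1)}\le C\inf_{A_1}S$. By Cauchy–Schwarz,
$$\|\nabla S\|_{L^1(A_1)}\le CL^{-1/2}\inf_{A_1}S. \tag{19}$$

Every point of $A_t$ is joined to $A_1$ by a Harnack chain in $A_{t+\delta}$ of length at most $C_L(1+\log^+(1/\delta))$. Iterating the weak Harnack inequality along these chains bounds $\|S\|_{L^2(A_t)}$ by $C_L\delta^{-C_L}\inf_{A_1}S$. Using (18) with a cutoff between $A_t$ and $A_{t+\delta}$, we obtain, for some $q=q(\Lambda,L)$,
$$\|\nabla S\|_{L^1(A_t)}\le C_L\,\delta^{-q}\inf_{A_1}S. \tag{20}$$

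**Step 4: absorption.** Combining (16), (17) and (19) gives
$$\mathcal N(1)\le CL^{-1/2}\mathcal N(1)+C\mathcal E,$$
where $C$ is independent of $L$. Fix $L=L(\Lambda)$ so that $CL^{-1/2}\le\frac12$. Then $\mathcal N(1)\le C\mathcal E$, and from now on all constants depend only on $\Lambda$. By (15), (16), (17) and (20),
$$\mathcal N(t)+\log\mathcal A\le C\,(t'-t)^{-q-5}\,\mathcal N(t')^{1/p}\qquad(L/2\le t<t'\le L). \tag{21}$$

Take $t_j=L-2^{-j}L/4$. Since $\log\mathcal A\geq0$, inequality (21) gives
$$\log\mathcal N(t_j)\le C(1+j)+p^{-1}\log\mathcal N(t_{j+1}).$$
Because $p>1$ and $\mathcal N(L)<\infty$, iteration yields $\mathcal N(3L/4)\le C$. A final use of (21), with $t=L/2$ and $t'=3L/4$, gives $\mathcal A\le C$. This proves Proposition 5. ∎
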